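\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\head}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title{Sharp Computational Thresholds for Estimating a Logit Model with Choice Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A choice model must be fitted to sales data before it can be used to select an assortment. Goutam, Goyal and Soret introduced a generalization of the multinomial logit model that captures choice overload. They argued that, for a fixed overload parameter $\alpha$, its likelihood can be maximized by convex optimization. We show that this maximization is NP-hard for every fixed rational $\alpha>0$, and we determine how much overload efficient estimation can tolerate.

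We assume that the data follow the model exactly, with bounded features and coefficients, a fixed and known $\alpha$ and no-purchase weight, and an arbitrary distribution of assortments. The answer depends on a bound $\Lambda$ on the \emph{load} of the offered assortments, where the load is $\alpha$ times the total (unnormalized) attraction weight. For $\Lambda=1$, a convex program fits the model to any accuracy. For $1<\Lambda\le2$, the best total variation error of a model fitted in polynomial time is $\Theta((\Lambda-1)^2)$, unless $\mathrm{NP}=\mathrm{RP}$. If predictions need not come from the model, any accuracy is attainable in time $e^{\Lambda}$ times a polynomial. This exponent is optimal under the Learning with Errors assumption: with $e^{(1-\delta)\Lambda}$ in its place, no algorithm improves on the worst-case error of a constant forecast of the purchase probability. Without limits on computation, the sample size needed grows at most logarithmically with $\Lambda$.

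\vspace{2mm}
\textit{Key words}: choice overload, choice model, parameter estimation, hardness of learning
\end{abstract}

\section{Introduction}

A retailer or an online platform usually selects an assortment in two steps. It fits a choice model to past transactions, and it then maximizes revenue under the fitted model. Both steps have to be tractable. When the catalogue is large, product $j$ is described by a feature vector $x_j\in\R^d$ and receives the attraction weight $v_j=e^{\beta^\top x_j}$. Under the Multinomial Logit (MNL) model, a customer who is offered the set $S$ buys $j\in S$ with probability $v_j/(v_0+\sum_{k\in S}v_k)$. The log-likelihood is then concave in $\beta$ \cite{mcfadden}, so the first step is easy.

The MNL model cannot describe \emph{choice overload}, the loss of sales that a larger assortment may cause \cite{iyengar}. Goutam, Goyal and Soret \cite{ggs} capture this effect by letting the customers of the Markov chain choice model \cite{bgg} walk past offered products. When the chain has rank one, they obtain the \emph{Generalized MNL model}
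\begin{equation}\label{eq:gmnl}
\pi(j,S)=\frac{v_j}{v_0\,e^{\alpha(v_0+\sum_{k\in S}v_k)}+\sum_{k\in S}v_k},\qquad j\in S.
\end{equation}
They give a fully polynomial time approximation scheme for assortment optimization under \eqref{eq:gmnl}. For estimation, they maximize the likelihood alternately in $\alpha$ and in $\beta$, and they state that the maximization in $\beta$ is an efficiently solvable convex problem \cite[Lemma 4.2]{ggs}. However, their reformulation sets nonlinear convex functions equal to zero, and such constraints need not define a convex set. This leaves open whether the model can be fitted efficiently by any method.

Earlier work does not settle the question. Some logit models with context effects keep a concave log-likelihood \cite{tomlinson}, and nested logit models with few nests can be estimated globally \cite{pham}. For assortments of one product, \eqref{eq:gmnl} is a single-index model. Such models are efficiently learnable when the link function is monotone and Lipschitz \cite{kalai,kakade}. Hardness is known under adversarial label noise \cite{dkmr} and for periodic links \cite{song}. In our setting the link has a single peak and the data follow the model. Moreover, the seller observes which product was bought, which is the information that makes the MNL model easy.

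\subsection{Our Contributions}

We call $\alpha\sum_{j\in S}v_j$ the \emph{load} of $S$. The purchase probability increases with the load up to load $1$ and decreases afterwards. Suppose that assortments of at most $m$ products and load at most $\Lambda$ are drawn from an arbitrary distribution, that $\|x_j\|\le1$ and $\|\beta\|\le B$, and that customers follow \eqref{eq:gmnl}. The constants $\alpha$ and $v_0$ are fixed and known. As in the estimation problem of \cite{ggs}, the weights are not required to sum to one. We measure error by the expected total variation distance between the predicted and the true choice probabilities.

\head{Fitting the Model: a Threshold at Load One.} When no offered assortment is overloaded, a convex program fits the model to any accuracy. For $1<\Lambda\le2$, we fit the model in polynomial time with error $(\Lambda-1)^2/4+\epsilon$ (Theorem \ref{thm:fit}). This is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$, even if each customer is offered one product (Theorem \ref{thm:np}). Accurate fitting therefore becomes intractable exactly where choice overload begins. The same construction shows that the maximum average log-likelihood for fixed $\alpha$ is NP-hard to approximate within an additive constant. So Lemma 4.2 of \cite{ggs} cannot be repaired unless $\mathrm{P}=\mathrm{NP}$.

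\head{Predicting Choices: the Exact Exponent.} A seller may be content with accurate choice probabilities that do not have the form \eqref{eq:gmnl}. We compute such predictions in time $e^{\Lambda}\poly(d,m,B,\Lambda,1/\epsilon)$ (Theorem \ref{thm:pred}). This is polynomial when $\Lambda=O(\log(dmB))$. Under the Learning with Errors (LWE) assumption, an algorithm with running time $e^{(1-\delta)\Lambda}\poly(d,m,B,\Lambda)$ cannot improve by any constant on the worst-case error of a constant forecast of the purchase probability (Theorem \ref{thm:crypto}). The obstacle is purely computational, since $O(d\epsilon^{-2}\log(dB\Lambda/\epsilon))$ transactions suffice for exhaustive search.

\head{Techniques.} The NP-hardness proof combines a sign ambiguity, as in phase retrieval \cite{fickus}, with not-all-equal constraints, as in \cite{blum}. The LWE bound follows the method of Kearns and Valiant \cite{kv}, and it uses quadratic functions of the secret key as Klivans and Sherstov \cite{ks} do. Our algorithms use the matching loss of \cite{auer}, defensive forecasting \cite{vovk}, the passage from calibration to accuracy \cite{kalai,globus}, and the conversion of an unrestricted predictor into a parametric one \cite{chen}.

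The new element is the role of the load. A purchase reveals relative attraction weights, and an assortment of large load $\Lambda$ produces one about once in $e^{\Lambda}$ visits. With fewer observations than this, overloaded assortments can hide a secret key. With more, the purchases reduce the problem to a single linear index.

\head{Outline.} Section \ref{sec:model} sets up the model and gives two examples. Section \ref{sec:fit} treats parameter estimation, and Section \ref{sec:pred} treats prediction. We conclude in Section \ref{sec:concl} and give the remaining proofs in Section \ref{sec:proofs}.

\section{Generalized Multinomial Logit Model}\label{sec:model}

Throughout, $\alpha$ and $v_0$ are arbitrary fixed positive rationals. Constants and polynomials may depend on them. Vector norms are Euclidean, and $\TV$ and $\KL$ denote total variation distance and Kullback--Leibler divergence.

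\subsection{Choice Probabilities}

For $b\in\R^d$ and a nonempty assortment $S$, define the load, its logarithm and the \emph{shares} by
\[
W_b(S)=\alpha\sum_{j\in S}e^{b^\top x_j},\qquad t_b(S)=\log W_b(S),\qquad q_b(j,S)=\frac{\alpha e^{b^\top x_j}}{W_b(S)}.
\]
Let
\[
c=\alpha v_0e^{\alpha v_0},\qquad G(w)=\frac{w}{w+ce^w},\qquad F(t)=G(e^t).
\]
Under \eqref{eq:gmnl} with coefficients $b$, the purchase probability is $P_b(S)=F(t_b(S))$. Thus $\pi_b(j,S)=P_b(S)q_b(j,S)$ for $j\in S$, and $\pi_b(0,S)=1-P_b(S)$. We omit $S$ when it is clear.

\begin{lemma}\label{lem:link}
Let $P^*=F(0)=1/(1+ec)$ and $L=\max\{1,1/c\}$.
\begin{enumerate}
\item[(a)] $F$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Also $F(t)\le Le^{-|t|}$.
\item[(b)] $G$ is $L$-Lipschitz on $[0,\infty)$, and $F$ is $L$-Lipschitz on $\R$.
\item[(c)] $F(0)-F(\log\Lambda)\le(\Lambda-1)^2/8$ for $\Lambda\ge1$.
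\end{enumerate}
\end{lemma}
\begin{proof}
We have $G'(w)=ce^w(1-w)/(w+ce^w)^2$, which gives the monotonicity. Also $F(t)\le Le^{t-e^t}$ and $t-e^t\le-|t|$. For (b), $|G'(w)|\le L|1-w|e^{-w}$, so both $|G'(w)|$ and $w|G'(w)|$ are at most $L$. For (c), the inequality $(w+ce^w)^2\ge4wce^w$ gives $|G'(w)|\le(w-1)/4$ for $w\ge1$. Integrate this over $[1,\Lambda]$.
\end{proof}

If choice distributions $\pi,\hat\pi$ on $S\cup\{0\}$ have purchase probabilities $P,\hat P$ and shares $q,\hat q$, then
\begin{equation}\label{eq:tv}
|P-\hat P|\le\TV(\pi,\hat\pi)\le|P-\hat P|+P\cdot\TV(q,\hat q).
\end{equation}

\subsection{The Estimation Problem}

An \emph{instance} with parameters $d,m,B,\Lambda\ge1$ consists of a vector $\beta\in\R^d$ with $\|\beta\|\le B$ and a distribution $\mathcal D$ over assortments. Every assortment in the support has between $1$ and $m$ products, features in the unit ball, and load $W_\beta(S)\le\Lambda$. An algorithm receives the four parameters and independent \emph{transactions} $(S_i,j_i)$, where $S_i\sim\mathcal D$ and $j_i\sim\pi_\beta(\cdot,S_i)$.

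A \emph{predictor} returns a procedure that maps an assortment to a choice distribution $\hat\pi(\cdot,S)$. Its running time includes one evaluation of this procedure. An \emph{estimator} returns a vector $b$, and then $\hat\pi=\pi_b$. An algorithm has \emph{error at most $\epsilon$} if on every instance
\[
\E\,\TV\big(\hat\pi(\cdot,S),\pi_\beta(\cdot,S)\big)\le\epsilon.
\]
The expectation is over the transactions, the algorithm's coins and a fresh $S\sim\mathcal D$. We describe algorithms in exact arithmetic; polynomially many bits of precision suffice for each step.

The likelihood in \cite[Section 4.3]{ggs} uses $v_0=e^{\beta^\top x_0}$, which is our setting with $v_0=1$ when $x_0=0$. Elsewhere, \cite{ggs} scales the weights of the whole catalogue to sum to one. Then every load is at most $\alpha$, and our algorithms apply with $\Lambda=\max\{1,\alpha\}$. Our lower bounds are for unnormalized weights. Dividing all weights by their sum and multiplying $\alpha$ by that sum preserves all loads and choice probabilities, but it makes $\alpha$ grow with the catalogue.

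If running time is ignored, the load hardly matters. Let
\[
\eta_T=\frac{2d\log(3BdT\Lambda)+4}{T}.
\]
\begin{proposition}\label{prop:stat}
There is an estimator, not necessarily efficient, that uses $T$ transactions and has error at most $\sqrt{\eta_T}$.
\end{proposition}
The proof is a standard covering argument and appears in Section \ref{pf:stat}.

\subsection{Examples}

\head{Example 1 (Two Explanations for the Same Sales).} We have $G(\log2)=G(\log4)$. A product offered alone therefore sells equally often whether its load is $\log2$ or $\log4$. Its sales leave two possible values of $\beta^\top x_j$. A predictor need not distinguish them, but an estimator must choose between them consistently across all products.

\head{Example 2 (A Dominant Product That Rarely Sells).} Suppose that one product of $S$ has a large load $\Lambda$ and that the others have negligible weight. Under the MNL model, the dominant product is identified after a few visits. Under \eqref{eq:gmnl}, the expected number of visits until the first purchase is about $ce^{\Lambda}/\Lambda$. Until then, the outcomes do not indicate which product is dominant.

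\section{Parameter Estimation for the Generalized MNL Model}\label{sec:fit}

\subsection{NP-Hardness of the Estimation Problem}

\begin{theorem}\label{thm:np}
There is a constant $\kappa=\kappa(\alpha,v_0)>0$ such that the following holds for every fixed rational $\Lambda>1$. Unless $\mathrm{NP}=\mathrm{RP}$, no estimator with running time $\poly(d,B)$ has error at most $\kappa\min\{1,(\Lambda-1)^2\}$ on the instances with $m=1$. This remains true if the estimator may also replace $\alpha$ and $v_0$ by any $\alpha'\ge0$ and $v_0'>0$.
\end{theorem}

\begin{corollary}\label{cor:mle}
There is a constant $\kappa'=\kappa'(\alpha,v_0)>0$ for which it is NP-hard to approximate
\[
\sup_{b\in\R^d}\ \frac1T\sum_{i=1}^T\log\pi_b(j_i,S_i)
\]
within an additive $\kappa'$, given an arbitrary list of $T$ transactions. The same holds if the supremum is also taken over $\alpha$ and $v_0$.
\end{corollary}

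Both proofs are in Section \ref{pf:np}. They use the ambiguity of Example 1 to make the sales identical for all satisfying assignments of a formula. The data can then be generated without knowing such an assignment.

\subsection{Our Algorithm for Estimation}

We replace $F$ by a monotone link. Let $\lambda=\log\Lambda$ and
\[
\bar F(t)=\begin{cases}\min\{F(t),F(\lambda)\}&\text{if }t\le\lambda,\\ F(\lambda)+L(t-\lambda)&\text{if }t>\lambda.\end{cases}
\]
This function is nonnegative, nondecreasing and $L$-Lipschitz. Let $\Phi$ be an antiderivative of $\bar F$. Since $t_b(S)$ is convex in $b$, so is $\Phi(t_b(S))$. Its gradient is
\[
g_b(S)=\bar F(t_b(S))\,\bar x_b(S),\qquad\text{where }\bar x_b(S)=\sum_{j\in S}q_b(j,S)x_j.
\]
Algorithm \ref{alg:fit} is stochastic gradient ascent on the concave function $b\mapsto\E[b^\top u-\Phi(t_b(S))]$. When $\Lambda=1$, the vector $u$ is the feature vector of the purchased product. When $\Lambda>1$, we construct $u$ from the predictor of Section \ref{sec:pred}, after cutting off the peak of the purchase probability.

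\begin{algorithm}[ht]
\caption{Estimation for $1\le\Lambda\le2$}\label{alg:fit}
\begin{algorithmic}
\State If $\Lambda>1$, run Algorithm \ref{alg:pred} with accuracy $\epsilon'$ to obtain $\hat P$ and $\hat b$
\State Set $b_1=0$
\For{$i=1,\dots,T$}
\State Draw a fresh transaction $(S_i,j_i)$
\State If $\Lambda=1$, let $u_i=x_{j_i}$ after a purchase and $u_i=0$ otherwise
\State If $\Lambda>1$, let $u_i=\min\{\hat P(S_i),F(\lambda)\}\,\bar x_{\hat b}(S_i)$
\State Let $b_{i+1}$ be the projection of $b_i+\gamma(u_i-g_{b_i}(S_i))$ onto $\{\|b\|\le B\}$
\EndFor
\State \textbf{return} $b_I$ for a uniformly random $I\in\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fit}
Let $1\le\Lambda\le2$ and $0<\epsilon<1$. For suitable $T$, $\gamma$ and $\epsilon'$, Algorithm \ref{alg:fit} has error at most $(\Lambda-1)^2/4+\epsilon$. Its running time is $\poly(d,m,B,1/\epsilon)$.
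\end{theorem}
The proof is in Section \ref{pf:fit}.

\section{Prediction of Choice Probabilities}\label{sec:pred}

We now allow any predictor.

\subsection{Hardness of the Prediction Problem}

We use either of two standard cryptographic assumptions, with security parameter $n$.

\head{Assumption A (LWE).} Regev's public-key scheme \cite{regev} is secure. That is, no randomized polynomial-time algorithm that is given the public key and the encryption of a uniform bit guesses the bit with probability $1/2+\Omega(1)$.

\vspace{2mm}
Regev derives this from the hardness of LWE, and hence from the worst-case quantum hardness of approximate lattice problems. We need the following properties of his scheme. Encryption takes polynomial time. The secret key $s$ and a ciphertext $a$ can be written as vectors in $\{0,\dots,p-1\}^{n+1}$, where $p\le2n^2$. The decrypted bit is a fixed, efficiently computable function of $s^\top a\bmod p$. Decryption fails with probability $n^{-\omega(1)}$ over the keys and the encryption.

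\head{Assumption B (Local Pseudorandom Generators \cite{goldreich,dv}).} For every constant $\ell>1$ there are a constant $r$ and a predicate $f:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $s\in\{0,1\}^n$ uniformly, and draw $n^\ell$ independent uniform $r$-tuples $a$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $f(s_{a_1},\dots,s_{a_r})$ from independent uniform bits with advantage greater than $1/3$.

\begin{theorem}\label{thm:crypto}
Fix $0<\delta<1$. Consider predictors that run in time $\poly(e^\Lambda,d,m,B)$ and use at most $e^{(1-\delta)\Lambda}\poly(d,m,B,\Lambda)$ transactions.
\begin{enumerate}
\item[(a)] Under Assumption A, no such predictor has error at most $P^*/2-\epsilon$, for any constant $\epsilon>0$.
\item[(b)] Under Assumption B, no such predictor has error at most $P^*/10$, even if both resource bounds are multiplied by an arbitrary function of $m$.
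\end{enumerate}
\end{theorem}

In particular, the theorem covers every predictor with running time $e^{(1-\delta)\Lambda}\poly(d,m,B,\Lambda)$. The proof, in Section \ref{pf:crypto}, builds on Example 2. A ciphertext becomes an assortment that contains a dominant product exactly when it decrypts to $1$.

\subsection{Our Algorithm for Prediction}

The algorithm has two stages. Conditional on a purchase, the model is an MNL model, so the first stage learns the shares by convex optimization. Let $\hat b$ be its output, and let $j(S)$ be a product of $S$ with the largest estimated share. Define
\[
z(S)=\big(x_{j(S)},\,-\log q_{\hat b}(j(S),S),\,1\big)\in\R^{d+2},\qquad\theta=(\beta,\,1,\,\log\alpha).
\]
If the shares were exact, we would have $t_\beta(S)=\theta^\top z(S)$. Since $F$ has one peak, the sign of $F(\theta^\top z)-r$ is the sign of a quadratic form in $z$, for each level $r$. The second stage therefore makes forecasts whose errors, at each level, are nearly uncorrelated with all quadratic forms.

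It maintains $(d+2)\times(d+2)$ matrices $M_0,\dots,M_K$, one for each level $k/K$. Given $z$, let $\mu_k=z^\top M_kz$, and choose a probability vector $\omega$ on $\{0,\dots,K\}$ as follows.
\begin{itemize}
\item If $\mu_0\le0$, set $\omega_0=1$.
\item Otherwise, if $\mu_K\ge0$, set $\omega_K=1$.
\item Otherwise, take the first $k$ with $\mu_k>0\ge\mu_{k+1}$. Choose $\omega_k+\omega_{k+1}=1$ so that $\omega_k\mu_k+\omega_{k+1}\mu_{k+1}=0$.
\end{itemize}
The \emph{forecast} is $h=\sum_k\omega_kk/K$. Finally, let $\Gamma_T$ be the set of points of $(dT\Lambda)^{-1}\mathbb Z^d$ of norm at most $B$.

\begin{algorithm}[ht]
\caption{Prediction for any load}\label{alg:pred}
\begin{algorithmic}
\State Draw $T_1$ transactions
\State Maximize $\sum_{i:j_i\ne0}\log q_b(j_i,S_i)$ over $\|b\|\le B$ to within an additive $1$
\State Round the solution toward zero to obtain $\hat b\in\Gamma_{T_1}$, and set $M_0=\dots=M_K=0$
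\For{$i=1,\dots,T_2$}
\State Draw a fresh transaction $(S_i,j_i)$, and let $z_i=z(S_i)$ and $y_i=\mathbf 1_{j_i\ne0}$
\State Compute the weights $\omega_{ik}$ and the forecast $h_i$ at $z_i$
\State For every $k$, add $\omega_{ik}(y_i-h_i)z_iz_i^\top$ to $M_k$
\EndFor
\State Take the matrices from the start of a uniformly random round $I$
\State \textbf{return} their forecast at $z(S)$ as $\hat P(S)$, together with the shares $q_{\hat b}(\cdot,S)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pred}
Let $0<\epsilon<1$. For suitable $T_1$, $T_2$ and $K$, Algorithm \ref{alg:pred} satisfies
\begin{equation}\label{eq:pred}
\E\big[\,|\hat P-P_\beta|+P_\beta\,\TV(q_\beta,q_{\hat b})\big]\le\epsilon,
\end{equation}
and so has error at most $\epsilon$. Its running time is $e^{\Lambda}\poly(d,m,B,\Lambda,1/\epsilon)$. Moreover, the first stage combined with the constant forecast $\hat P=P^*/2$ attains error $P^*/2+\epsilon$ in time $\poly(d,m,B,\Lambda,1/\epsilon)$.
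\end{theorem}

Hence both the exponent and the error level in Theorem \ref{thm:crypto}(a) are best possible. The proof is in Section \ref{pf:pred}.

\section{Conclusion}\label{sec:concl}

The difficulty of learning the Generalized MNL model is governed by the load of the assortments in the data. Unless $\mathrm{NP}=\mathrm{RP}$, the model can be fitted to arbitrary accuracy in polynomial time up to load $1$ and no further. Beyond that point its choice probabilities can still be predicted. The cost is $e^\Lambda$ times a polynomial, and under LWE the exponent cannot be lowered.

Our lower bounds concern worst-case distributions of assortments that the algorithm does not control. They do not apply to a seller who can design experiments. Our algorithms assume that the model is correctly specified, and we have not optimized their polynomial factors. We leave open whether the factor $e^\Lambda$ is needed for one fixed assortment size, such as $m=2$.

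\section{Proofs of the Lemmas and Theorems}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:stat}}\label{pf:stat}

For distributions $\pi,\pi'$, let $H(\pi,\pi')=1-\sum_j\sqrt{\pi(j)\pi'(j)}$. Recall that $\TV^2\le2H$. The next lemma is a standard bound for maximum likelihood; see \cite{zhang}.

\begin{lemma}\label{lem:mle}
For each $b\in\Gamma_T$, let $f_b(\cdot,S)$ be positive choice probabilities. Suppose that $\hat b\in\Gamma_T$ is computed from $T$ transactions and always satisfies $\sum_i\log\big(\pi_\beta(j_i,S_i)/f_{\hat b}(j_i,S_i)\big)\le4$. Then $2\,\E H(\pi_\beta,f_{\hat b})\le\eta_T$ on a fresh assortment.
\end{lemma}
\begin{proof}
Let $H_b=\E_SH(\pi_\beta,f_b)$ and $Y_b=TH_b+\frac12\sum_i\log\big(f_b(j_i,S_i)/\pi_\beta(j_i,S_i)\big)$. Independence gives $\E e^{Y_b}=e^{TH_b}(1-H_b)^T\le1$. By Jensen's inequality,
\[
T\,\E H_{\hat b}-2\le\E Y_{\hat b}\le\log\E\sum_be^{Y_b}\le\log|\Gamma_T|\le d\log(3BdT\Lambda).\qedhere
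\]
\end{proof}

Let $\hat b$ maximize the likelihood over $\Gamma_T$. Rounding $\beta$ toward zero gives a point of $\Gamma_T$ within distance $1/(T\Lambda)$. This changes each $\beta^\top x_j$ by at most $1/T$, and each load by at most $\Lambda(e^{1/(T\Lambda)}-1)\le2/T$. The probabilities $\pi_b$ are logit probabilities for the utilities $b^\top x_j$ and $\log v_0+\alpha v_0+W_b$. So each log-probability changes by at most $4/T$. Lemma \ref{lem:mle} therefore applies with $f_b=\pi_b$, and it gives $\E\,\TV(\pi_\beta,\pi_{\hat b})^2\le\eta_T$. \qed

\subsection{Proofs of Theorem \ref{thm:np} and Corollary \ref{cor:mle}}\label{pf:np}

By H\aa stad's theorem \cite{hastad}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $1/10$ of the clauses. A not-all-equal (NAE) constraint on three literals holds unless they all have the same value. Replace each clause $A_1\vee A_2\vee A_3$ by $\mathrm{NAE}(A_1,A_2,X)$ and $\mathrm{NAE}(\neg X,A_3,X_0)$. Here $X$ is a new variable for this clause, and $X_0$ is shared by all clauses.

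Negating all variables preserves NAE constraints, so we may take $X_0$ false. Then some value of $X$ satisfies both constraints if and only if the clause is true. Hence it is NP-hard to distinguish satisfiable NAE systems from those in which every assignment violates at least $1/20$ of the constraints.

\head{Construction.} Let the variables be $1,\dots,n$, let $d=n+1$, and let $e_0,\dots,e_n$ be the standard basis. Represent the two literals of variable $i$ by $\pm e_i$. Set
\[
\tau=\tfrac12\min\{1,\Lambda-1\},\qquad w=\frac{\tau}{\sinh\tau}\in[0.95,1],\qquad\Delta=w(\cosh\tau-1)\in[\tau^2/3,\,1/7].
\]
At load $W$, the log-odds of a purchase are $\log W-W-\log c$. Let $\psi_0$ be their value at $W=w$. Since $w\sinh\tau=\tau$, their value at both $W=we^{\tau}$ and $W=we^{-\tau}$ is $\psi_1=\psi_0-\Delta$. Let $P_0=\sigma(\psi_0)$ and $P_1=\sigma(\psi_1)$, where $\sigma$ is the logistic function.

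For each constraint, with literals $\ell_1,\ell_2,\ell_3$, create nine assortments of one product. Their feature vectors are $(e_0+u)/4$, where $u$ runs through the list
\[
0,\quad\pm\ell_1,\quad\pm\ell_2,\quad\pm\ell_3,\quad\pm(\ell_1+\ell_2+\ell_3).
\]
The \emph{target} purchase probability is $P_0$ for the first assortment and $P_1$ for the other eight. Let $\mathcal D$ choose a uniform constraint and then a uniform one of its nine assortments.

\head{A satisfying assignment attains all targets.} Let $s\in\{\pm1\}^n$ satisfy the system, and let $\beta=4(\log(w/\alpha),\tau s)$. Then $\|\beta\|=O(\sqrt d)$. Three signs that are not all equal sum to $\pm1$. So the first assortment of each constraint has load $w$, and the others have load $we^{\pm\tau}$. All loads are at most $e^\tau\le1+2\tau\le\Lambda$.

\head{An accurate model gives a good assignment.} Take any $(\alpha',v_0',b)$. Set variable $i$ to true if $b_i\ge0$, and let $\nu$ be the fraction of violated constraints. Under this model, the assortment indexed by $u$ has log-odds $\psi(b^\top u)$, where
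\[
\psi(y)=(b_0+y)/4-\alpha'e^{(b_0+y)/4}-\log v_0'-\alpha'v_0'
\]
is concave.

In a violated constraint, the numbers $b^\top\ell_1,b^\top\ell_2,b^\top\ell_3$ are all nonnegative or all nonpositive. Let $y$ be the smallest of their absolute values, and let $Y$ be the absolute value of their sum. Then $y=\rho Y$ for some $\rho\in[0,1/3]$. Three of the nine assortments have log-odds $\psi(0),\psi(y),\psi(Y)$, and their target log-odds are $\psi_0,\psi_1,\psi_1$. If all three deviations were smaller than $\Delta/3$, concavity would give
\[
\psi(y)\ge(1-\rho)\psi(0)+\rho\psi(Y)>\psi_1+(1-\rho)\Delta-\Delta/3\ge\psi_1+\Delta/3,
\]
a contradiction. So one of the nine log-odds misses its target by at least $\Delta/3$.

The interval $[\psi_1-\Delta/3,\psi_0+\Delta/3]$ lies in $[-2-\log c,-\log c]$. Let $\kappa_0>0$ be the minimum of $\sigma'$ on the latter interval. One of the nine purchase probabilities then misses its target by at least $\kappa_0\Delta/3\ge\kappa_0\tau^2/9$. The average deviation under $\mathcal D$ is therefore at least $\nu\kappa_0\tau^2/81$. With $\epsilon_0=\kappa_0\tau^2/1620$, we conclude that
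\begin{equation}\label{eq:sound}
\text{average deviation}<\epsilon_0\quad\Longrightarrow\quad\nu<1/20.
\end{equation}

\head{Proof of the theorem.} Suppose that an estimator has error at most $\epsilon_0/3$. Draw assortments from $\mathcal D$ and purchases with the target probabilities. With fair coins, the whole sample can be simulated in polynomial time within total variation distance $1/100$. Run the estimator up to its time bound, and accept if its output has $\nu<1/20$.

If the system is satisfiable, these are transactions from a valid instance. By Markov's inequality and \eqref{eq:sound}, we then accept with probability at least $2/3-1/100$. If every assignment violates at least $1/20$ of the constraints, we never accept. Thus $\mathrm{NP}=\mathrm{RP}$, and the theorem holds with $\kappa=\kappa_0/19440$. \qed

\head{Proof of the corollary.} Take $\Lambda=2$. Fix rationals $P_0',P_1'\in(0,1)$ with $|P_i'-P_i|\le\epsilon_0/2$ and Bernoulli divergence $\KL(P_i'\|P_i)\le\epsilon_0^2/4$. List each of the nine assortments of every constraint the same constant number of times, with purchase frequency exactly $P_0'$ or $P_1'$. The average log-likelihood of any model equals a fixed constant minus the average divergence between these frequencies and the model.

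If the system is satisfiable, the model $(\alpha,v_0,\beta)$ has average divergence at most $\epsilon_0^2/4$. In the other case, \eqref{eq:sound} shows that every model deviates from the frequencies by at least $\epsilon_0/2$ on average. By the inequalities of Pinsker and Jensen, its average divergence is at least $\epsilon_0^2/2$. So we may take $\kappa'=\epsilon_0^2/10$. \qed

\subsection{Proof of Theorem \ref{thm:fit}}\label{pf:fit}

This proof uses Theorem \ref{thm:pred}, whose proof does not depend on it. Let $\zeta=F(0)-F(\lambda)$. Lemma \ref{lem:link}(c) gives $\zeta\le(\Lambda-1)^2/8$.

\head{Comparing the two links.} On $(-\infty,\lambda]$ we have $0\le F-\bar F\le\zeta$. We claim that
\begin{equation}\label{eq:links}
|F(t)-F(t')|\le\zeta+|\bar F(t)-\bar F(t')|\qquad\text{for all }t\le\lambda\text{ and }t'\in\R.
\end{equation}
This is immediate for $t'\le\lambda$. For $t'>\lambda$, add the bounds $|F(t)-F(\lambda)|\le\zeta+\bar F(\lambda)-\bar F(t)$ and $|F(\lambda)-F(t')|\le L(t'-\lambda)=\bar F(t')-\bar F(\lambda)$.

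Fix $b$ and an assortment in the support of $\mathcal D$. Write $\bar F_b=\bar F(t_b)$ and $D=\TV(q_\beta,q_b)$. Since $t_\beta\le\lambda$, we have $\bar F_\beta\le1$ and $P_\beta\le\bar F_\beta+\zeta$. By \eqref{eq:tv} and \eqref{eq:links},
\begin{equation}\label{eq:tvfit}
\TV(\pi_\beta,\pi_b)\le2\zeta+|\bar F_\beta-\bar F_b|+\bar F_\beta D.
\end{equation}

\head{The gradient controls the error.} For every $j\in S$,
\[
(\beta-b)^\top x_j=t_\beta-t_b+\log\big(q_\beta(j)/q_b(j)\big).
\]
Averaging this identity under $q_\beta$ and under $q_b$ gives
\begin{align*}
(\beta-b)^\top(g_\beta-g_b)&=(\bar F_\beta-\bar F_b)(t_\beta-t_b)+\bar F_\beta\,\KL(q_\beta\|q_b)+\bar F_b\,\KL(q_b\|q_\beta)\\
&\ge(\bar F_\beta-\bar F_b)^2/L+2\bar F_\beta D^2.
\end{align*}
The second line uses Pinsker's inequality and the fact that $\bar F$ is nonnegative, nondecreasing and $L$-Lipschitz. Together with \eqref{eq:tvfit}, this yields
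\begin{equation}\label{eq:grad}
\TV(\pi_\beta,\pi_b)\le2\zeta+\sqrt{2L\,(\beta-b)^\top(g_\beta-g_b)}.
\end{equation}

\head{Gradient ascent.} Every step satisfies $\|u_i-g_{b_i}(S_i)\|\le C:=2+L(B+\log m+|\log\alpha|)$. Projection does not increase the distance to $\beta$, so
\[
\|b_{i+1}-\beta\|^2\le\|b_i-\beta\|^2-2\gamma(\beta-b_i)^\top(u_i-g_{b_i}(S_i))+\gamma^2C^2.
\]
Summing with $\gamma=B/(C\sqrt T)$ gives $\E(\beta-b_I)^\top(u_I-g_{b_I}(S_I))\le BC/\sqrt T$.

If $\Lambda=1$, the conditional expectation of $u_i$ given $S_i$ and the past is $g_\beta(S_i)$. If $\Lambda>1$, then at $S_i$
\[
\|u_i-g_\beta\|\le|\hat P-P_\beta|+2P_\beta\TV(q_\beta,q_{\hat b}),
\]
and the right side has expectation at most $2\epsilon'$ by \eqref{eq:pred}. Since $\|\beta-b_i\|\le2B$, in both cases
\[
\E(\beta-b_I)^\top\big(g_\beta(S_I)-g_{b_I}(S_I)\big)\le BC/\sqrt T+4B\epsilon'.
\]
The assortment $S_i$ is independent of $b_i$. By \eqref{eq:grad} and Jensen's inequality, the error is at most $2\zeta+\big(2L(BC/\sqrt T+4B\epsilon')\big)^{1/2}$. Take $T=\lceil(4LBC/\epsilon^2)^2\rceil$ and $\epsilon'=\epsilon^2/(16LB)$. Since $\Lambda\le2$, the call to Algorithm \ref{alg:pred} takes polynomial time. \qed

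\subsection{Proof of Theorem \ref{thm:crypto}}\label{pf:crypto}

Both parts use the same construction. Let $f_s(a)$ be a bit that depends on a key $s$ and an input $a$. Suppose that there are integer vectors $\varphi(s)$ and $\chi_1(a),\dots,\chi_J(a)$, of norm at most an integer $Z$, such that
\begin{equation}\label{eq:enc}
\varphi(s)^\top\chi_j(a)\ge0\ \text{ for all }j,\qquad\#\{j:\varphi(s)^\top\chi_j(a)=0\}=f_s(a).
\end{equation}
Suppose also that the $\chi_j(a)$ are computable in polynomial time, and that $J$, $Z$ and the dimension are polynomial in $n$. We take $n$ sufficiently large throughout.

\head{Construction.} Let $3\le\Lambda\le n$. The assortment $S(a)$ consists of an \emph{anchor} with features $(1,0,\mathbf 0)$ and of $J$ products with features $\big(0,\frac12,\frac{\chi_j(a)}{2Z}\big)$. Let
\[
\beta(s)=\Big(-\log\alpha,\ \ 2\log\frac{\Lambda-2}{\alpha},\ \ -2nZ\varphi(s)\Big).
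\]
We may take $m=J+1$ and $B=3nZ^2$, and neither depends on $\Lambda$. The anchor contributes $1$ to the load, and product $j$ contributes $(\Lambda-2)e^{-n\varphi(s)^\top\chi_j(a)}$. By \eqref{eq:enc},
\[
W_{\beta(s)}(S(a))=1+(\Lambda-2)f_s(a)+\rho,\qquad0\le\rho\le Jne^{-n}\le1.
\]
So every load is at most $\Lambda$, and every distribution of inputs gives a valid instance.

Define the \emph{ideal choice} for a bit $y$ as follows. If $y=0$, the customer buys the anchor with probability $P^*$ and otherwise buys nothing. If $y=1$, the customer buys nothing.

If $f_s(a)=0$, the true purchase probability is within $L\rho$ of $P^*$, and the anchor's share is at least $1-\rho$. If $f_s(a)=1$, the load lies in $[\Lambda-1,\Lambda]$, so the purchase probability is at most $L\Lambda e^{1-\Lambda}$. In both cases, the total variation distance between the true choice and the ideal choice for $f_s(a)$ is at most
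\[
\Delta_n=L\Lambda e^{1-\Lambda}+(L+1)Jne^{-n}.
\]

\head{From a predictor to a guess.} Suppose that the predictor has error at most $\epsilon_1$. Suppose also that on these instances it uses $T\le e^{(1-\delta)\Lambda}n^{C}$ transactions, for a constant $C$ that does not depend on $\Lambda$. Set
\[
\Lambda=\lceil(C+1)\delta^{-1}\log n\rceil.
\]
Then $T$ and the running time are polynomial in $n$. Moreover, $T\Lambda e^{-\Lambda}\le\Lambda/n$, so $(T+1)\Delta_n=o(1)$.

Given $T$ independent pairs $(a_i,f_s(a_i))$, we form the assortments $S(a_i)$ and attach ideal choices. This does not require the key. The resulting sample is within $T\Delta_n$ of a true sample in total variation. We run the predictor on it, stopping at its time bound. On a fresh input $a$, we guess $0$ with probability $\min\{1,\hat P(S(a))/P^*\}$ and $1$ otherwise. The guess differs from $f_s(a)$ with conditional probability at most
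\[
\frac{|\hat P-P^*(1-f_s(a))|}{P^*}\le\frac{|\hat P-P_{\beta(s)}|+\Delta_n}{P^*}.
\]
By \eqref{eq:tv}, it follows that
\begin{equation}\label{eq:guess}
\Pr[\text{guess}\ne f_s(a)]\le\epsilon_1/P^*+o(1).
\end{equation}

\head{Part (a).} Let $f_s(a)$ be the decrypted bit. The integer $s^\top a$ lies in $[0,(n+1)p^2]$. Index the products by the integers $j$ in this range whose residue modulo $p$ decrypts to $1$, and let
\[
\varphi(s)=(1,\,s,\,s\otimes s),\qquad\chi_j(a)=(j^2,\,-2ja,\,a\otimes a).
\]
Then $\varphi(s)^\top\chi_j(a)=(s^\top a-j)^2$, so \eqref{eq:enc} holds. The parameters $d,m,B,\Lambda$ are bounded by fixed polynomials in $n$, so the constant $C$ exists.

For each pair of keys, let the inputs be encryptions of uniform bits. An adversary who holds the public key generates the training pairs by encrypting random bits. All of its labels, and the bit in the challenge ciphertext, agree with $f_s$ except with probability $(T+1)n^{-\omega(1)}=o(1)$. If $\epsilon_1=P^*/2-\epsilon$, then by \eqref{eq:guess} the adversary recovers the challenge bit with probability at least $1/2+\epsilon/P^*-o(1)$. This contradicts Assumption A.

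\head{Part (b).} For a predicate $f$ on $r$ bits, let $f_s(a)=f(s_{a_1},\dots,s_{a_r})$. Index the products by the patterns $w\in f^{-1}(1)$. The Hamming distance from $(s_{a_1},\dots,s_{a_r})$ to $w$ is $\sum_l\big(w_l+(1-2w_l)s_{a_l}\big)$. This has the form $\varphi(s)^\top\chi_w(a)$ with $\varphi(s)=(1,s)$, so \eqref{eq:enc} holds.

For constant $r$ and large $n$, we may take $Z=n$, $d=n+3$, $B=3n^3$ and $m\le2^r+1$. Any fixed function of $m$ is then at most $n$. So $C$ can be chosen independently of $r$ and $f$, and so can an integer $\ell>1$ with $T+1\le n^\ell$. Take the predicate that Assumption B provides for this $\ell$. Train on the first $T$ pairs, and accept if the guess for the next pair is correct. If $\epsilon_1=P^*/10$, we accept the generator's output with probability at least $9/10-o(1)$. We accept uniform bits with probability $1/2$. The advantage exceeds $1/3$, a contradiction. \qed

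\subsection{Proof of Theorem \ref{thm:pred}}\label{pf:pred}

Write $P=P_\beta(S)$, $W=W_\beta(S)$, $D=\TV(q_\beta,q_{\hat b})$ and $\tilde P=F(\theta^\top z(S))$.

\head{First stage.} The objective is concave and $2T_1$-Lipschitz, so rounding loses at most $2$. Hence $\sum_{i:j_i\ne0}\log\big(q_\beta(j_i,S_i)/q_{\hat b}(j_i,S_i)\big)\le3$. Apply Lemma \ref{lem:mle} to the distributions $f_b$ that have the true purchase probability $P$ and the shares $q_b$. Since $H(\pi_\beta,f_b)=P\,H(q_\beta,q_b)$, we obtain
\begin{equation}\label{eq:shares}
\E[PD^2]\le\eta_{T_1},\qquad\text{and so}\qquad\E[PD]\le\sqrt{\eta_{T_1}}.
\end{equation}
With the ellipsoid method, this stage takes time $T_1\poly(d,m,\log(BT_1\Lambda))$. We always have $|P-P^*/2|\le P^*/2$. So \eqref{eq:tv} and \eqref{eq:shares} prove the last statement of the theorem.

\head{Reduction to one index.} Let $j=j(S)$. By the definitions, $e^{\theta^\top z}=Wq_\beta(j)/q_{\hat b}(j)$. Since $q_{\hat b}(j)\ge1/m$, we have $|e^{\theta^\top z}-W|\le mWD$. Lemma \ref{lem:link}(b) then gives $|\tilde P-P|\le LmWD$. Also $W=P(W+ce^W)\le(1+c)e^\Lambda P$. This is the only step that introduces $e^\Lambda$. By Cauchy--Schwarz and \eqref{eq:shares},
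\begin{equation}\label{eq:proxy}
\E|\tilde P-P|\le Lm\sqrt{\E[W]\,\E[WD^2]}\le Lm\sqrt{(1+c)\Lambda e^\Lambda\eta_{T_1}}.
\end{equation}
We choose $T_1=e^\Lambda\poly(d,m,B,\Lambda,K)$ so that the right side is at most $1/K$. Then $\E[PD]\le1/K$ as well.

\head{Quadratic tests.} Let $R=B+2+|\log\alpha|+\log m+\log(KL)$, so that $\|z\|\le R$. We claim that for each level $r_k=k/K$ there is a matrix $A_k$, with Frobenius norm at most $R^2$, such that
\begin{equation}\label{eq:test}
(\tilde P-r_k)\,z^\top A_kz\ge|\tilde P-r_k|^3/L^2\qquad\text{for every }S.
\end{equation}
Let $\mathbf e$ be the last basis vector, so that $\mathbf e^\top z=1$. If $r_k=0$, take $A_k=\mathbf e\mathbf e^\top$. If $r_k\ge P^*$, take $A_k=-\mathbf e\mathbf e^\top$. In these cases the left side of \eqref{eq:test} equals $|\tilde P-r_k|\le1$, which suffices.

Otherwise, the equation $F(t)=r_k$ has two roots $t_-<0<t_+$. Lemma \ref{lem:link}(a) gives $|t_\pm|\le\log(KL)$. Take
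\[
A_k=(\theta-t_-\mathbf e)(t_+\mathbf e-\theta)^\top.
\]
Both factors have norm at most $R$. With $t=\theta^\top z$, we have $z^\top A_kz=(t-t_-)(t_+-t)$, which has the sign of $F(t)-r_k$. Since $F$ is $L$-Lipschitz, $|t-t_\pm|\ge|F(t)-r_k|/L$. This proves \eqref{eq:test}.

\head{Second stage.} In each of the three cases that define $\omega$, we have $(y-h)\sum_k\omega_k\mu_k\le0$ for both $y=0$ and $y=1$. So in each round $\sum_k\|M_k\|_F^2$ increases by
\[
2(y-h)\sum_k\omega_k\mu_k+(y-h)^2\|z\|^4\sum_k\omega_k^2\le R^4.
\]
Applying Cauchy--Schwarz to the final matrices gives
\begin{equation}\label{eq:cal}
\sum_{i=1}^{T_2}(y_i-h_i)\sum_k\omega_{ik}\,z_i^\top A_kz_i=\sum_k\langle A_k,M_k\rangle\le R^4\sqrt{(K+1)T_2}.
\end{equation}
Take expectations. The quantities $z_i$, $\omega_{ik}$ and $h_i$ are determined by $S_i$ and the earlier transactions, so we may replace $y_i$ by $P(S_i)$. We have $|z_i^\top A_kz_i|\le R^4$, and $|h_i-r_k|\le1/K$ whenever $\omega_{ik}>0$. By \eqref{eq:proxy}, the expectation of the $i$th term of \eqref{eq:cal} is therefore at least
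\[
\E\sum_k\omega_{ik}\big(\tilde P(S_i)-r_k\big)z_i^\top A_kz_i-\frac{2R^4}{K}\ \ge\ \frac{\E|\tilde P(S_i)-h_i|^3}{L^2}-\frac{2R^4}{K}.
\]
The last inequality uses \eqref{eq:test} and the convexity of $|\cdot|^3$. With $T_2=K^2(K+1)$, we obtain $\E|\tilde P(S_I)-h_I|^3\le3L^2R^4/K$.

The assortment $S_i$ is independent of $\hat b$ and of the matrices at the start of round $i$. So the same bound holds for $\hat P$ on a fresh assortment, and
\[
\E\big[\,|\hat P-P|+PD\big]\le\frac2K+\Big(\frac{3L^2R^4}{K}\Big)^{1/3}.
\]
Since $R$ grows only logarithmically in $K$, the right side is at most $\epsilon$ for some $K=\poly(B,m,1/\epsilon)$.

\head{Running time.} The second stage takes time $\poly(d,m,K)$. The first stage takes time $T_1\poly(d,m,\log(BT_1\Lambda))$. The total is $e^\Lambda\poly(d,m,B,\Lambda,1/\epsilon)$. \qed

\end{document}
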